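\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\B{\mathbb{B}}
\def\bE{\mathbf{E}}
\def\var{\mathrm{var}}
\def\vol{\mathrm{vol}}
\def\erf{\mathrm{erf}}
\def\erfc{\mathrm{erfc}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\pf}{\noindent\textit{Proof}\ \ }

\begin{document}

\title{Half-integer members of the Heisenberg family:\\
the hyperuniform Gaussian pair correlation\\ in odd dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Heisenberg determinantal point process on $\C^D\simeq\R^{2D}$ has density $\pi^{-D}$ and pair correlation function $1-e^{-|x|^2}$. The formulas of Matsui, Katori and Shirai for its number variance in balls remain meaningful when $D$ is a half-integer, and their asymptotic series then terminates. We ask whether these formulas describe a point process in the odd dimension $d=2D$. We prove that a stationary point process on $\R^d$ with density $\pi^{-d/2}$ and pair correlation function $1-e^{-|x|^2}$ exists if and only if $d\ge2$. For odd $d\ge 3$ it is built from Heisenberg processes in parallel layers, followed by a random rotation; it is not claimed to be determinantal. Before the rotation the process is ergodic and already has the required variance in every ball. The case $d=1$ is excluded by a sharp lower bound $1/3$ for the limiting number variance under integrable correlations. Earlier simulations had indicated existence for both $d=1$ and $d=3$.
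\end{abstract}

\section{Introduction and Main Results}

Let $\Xi=\sum_i\delta_{X_i}$ be a stationary point process on $\R^d$, $d\in\N:=\{1,2,\dots\}$, with density $\rho>0$ and locally finite second moments. Its \textit{pair measure} $M$ is defined by
\begin{equation}
\bE\sum_{i\ne j}1_B(X_i)f(X_j-X_i)=\vol(B)\int_{\R^d}f\,dM
\label{eq:M}
\end{equation}
for bounded Borel sets $B$ and measurable $f\ge0$. When $M(dx)=\rho^2g_2(x)dx$, we call $g_2$ the \textit{pair correlation function}. Let $\B_R$ be the ball of radius $R$ about the origin. The process is \textit{hyperuniform} if $\var[\Xi(\B_R)]=o(R^d)$ as $R\to\infty$, and it belongs to \textit{Class I} if this variance has order $R^{d-1}$ \cite{Tor18}.

Solvable examples of Class I are the determinantal point processes (DPPs) of the \textit{Heisenberg family}. The member on $\C^D$, $D\in\N$, has the kernel $e^{x\cdot\overline y}$ with respect to $\pi^{-D}e^{-|x|^2}dx$; for $D=1$ it is the Ginibre DPP. With $d=2D$, it has the following property.

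\begin{df}
A stationary point process on $\R^d$ has Heisenberg pair statistics if
\begin{equation}
\rho=\pi^{-d/2},\qquad g_2(x)=1-e^{-|x|^2}.
\label{eq:target}
\end{equation}
\end{df}

By \cite[Corollary 3.2]{MKS21}, in any dimension (\ref{eq:target}) implies
\begin{equation}
\frac{\var[\Xi(\B_R)]}{\bE[\Xi(\B_R)]}
=\Phi_D(R):=2D\int_0^\infty\frac{J_D(\kappa R)^2}{\kappa}\,(1-e^{-\kappa^2/4})\,d\kappa,
\qquad D=\frac d2,
\label{eq:Phi}
\end{equation}
where $J_D$ is the Bessel function. For $D\in\N$, Matsui, Katori and Shirai \cite{MKS21} evaluated $\Phi_D$ by a recurrence in $D$. They obtained an asymptotic series whose $k$-th coefficient contains the factor
\[
\alpha_k(D):=\prod_{\ell=1}^k\{4D^2-(2\ell-1)^2\},\qquad \alpha_0(D):=1 .
\]
This series terminates exactly when $D$ is a half-integer, that is, in the odd real dimensions which the Heisenberg family omits. Is there a point process behind these simplest cases of the formula?

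This is an instance of the \textit{realizability problem}. For $0\le g_2\le1$, the general existence theorem of Ambartzumian and Sukiasian \cite{AS91}, extended by Kuna, Lebowitz and Speer \cite{KLS07}, applies when $\rho\int(1-g_2)\,dx\le1/e$. For (\ref{eq:target}) this quantity equals $1$. Moreover, both $g_2$ and the structure factor $1-e^{-|k|^2/4}$ vanish at the origin, so the two standard positivity conditions hold with no room to spare.

The closest earlier work is numerical. Zhang and Torquato \cite{ZT20} asked whether (\ref{eq:target}) is realizable across dimensions. Their simulations matched the target very well for $d=1$ and $d=3$, which they took as strong evidence of realizability in both cases. Wang and Torquato \cite{WT24} computed effective pair potentials for the same targets. We know of no earlier proof in either dimension. Our first theorem gives existence for $d=3$ and for all larger odd $d$.

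\begin{thm}
\label{thm:odd}
Let $d\ge3$ be odd.
\begin{description}
\item{\rm (i)} There is a simple stationary point process on $\R^d$, ergodic under translations and of density $\pi^{-d/2}$, whose pair measure has the rotational average $\pi^{-d}(1-e^{-|x|^2})dx$. It satisfies (\ref{eq:Phi}) for every $R>0$.
\item{\rm (ii)} There is a simple point process on $\R^d$, invariant under all Euclidean motions, which has Heisenberg pair statistics.
\end{description}
\end{thm}

On the line the answer is the opposite of what the simulations suggest.

\begin{thm}
\label{thm:line}
Let $\Xi$ be a stationary point process on $\R$ with density $\rho>0$ and a pair correlation function satisfying $\int(1+|x|)|g_2(x)-1|\,dx<\infty$. Then
\begin{equation}
\lim_{R\to\infty}\var[\Xi(\B_R)]\ge\frac13,
\label{eq:third}
\end{equation}
where the limit may be infinite, and the constant is attained. Consequently no stationary point process on $\R$ of density $\pi^{-1/2}$ satisfies (\ref{eq:Phi}) for all $R>0$, since its limiting variance would be $1/\pi$.
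\end{thm}

Together with the Heisenberg DPPs, these theorems cover all dimensions.

\begin{cor}
A stationary point process on $\R^d$ with Heisenberg pair statistics exists if and only if $d\ge2$.
\end{cor}

The variances of the new processes follow by the method of \cite{MKS21}. We write $I_\nu$ for the modified Bessel function, $\erf(x):=2\pi^{-1/2}\int_0^xe^{-u^2}du$, and $\erfc:=1-\erf$.

\begin{prop}
\label{prop:var}
For $D=n+1/2$, $n\in\N$,
\begin{align}
\Phi_D(R)&=\erfc(2R)+e^{-2R^2}\Big[2\sum_{j=0}^{n-1}I_{j+1/2}(2R^2)+I_D(2R^2)\Big]
\label{eq:exact}\\
&=\frac{D}{\sqrt\pi R}\sum_{k=0}^{n}\frac{(-1)^k\alpha_k(D)}{(2k+1)\,k!\,2^{4k}}R^{-2k}
+\mathrm{O}(R^{-1}e^{-4R^2})\quad\mbox{as }R\to\infty.
\label{eq:finite}
\end{align}
In particular the processes of Theorem \ref{thm:odd} belong to Class I.
\end{prop}

\noindent{\bf Remark 1}\ \
In three dimensions $\bE[\Xi(\B_R)]=4R^3/(3\sqrt\pi)$, and (\ref{eq:exact}) reads
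\[
\Phi_{3/2}(R)=\erfc(2R)+\frac1{2\sqrt\pi R}\left[3-e^{-4R^2}-\frac{1-e^{-4R^2}}{2R^2}\right].
\]

\noindent{\bf Remark 2}\ \
The construction starts as follows. At unit density, stack independent Heisenberg DPPs in slabs of unit thickness and give each point an independent uniform height in its slab. Then $1-g_2$ is Gaussian horizontally, but its vertical profile is $(1-|t|)_+$ in place of $e^{-\pi t^2}$. The second moment $1/6$ of this profile exceeds the required $1/(2\pi)$. On the line this excess cannot be removed. In higher dimensions a slab contains many points, and we remove it by sending some pairs to opposite halves of their slab. A second family of pairs removes the cusp at $t=0$, and a third cancels the remaining error exactly. The intensity of the third family solves a renewal equation. Its positivity rests on an inequality in one variable, proved in Appendix \ref{sec:app} from a derivative bound and ten values of an explicit function.

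\medskip
\noindent{\bf Remark 3}\ \
Aizenman, Goldstein and Lebowitz \cite{AGL01} showed that bounded number fluctuations on the line force a periodic factor; see Bj\"orklund \cite{Bj26} for a spectral version. Yamada's condition \cite{Yam61} says that an integer-valued variable whose mean has fractional part $\theta$ has variance at least $\theta(1-\theta)$. It gives $1/4$ in (\ref{eq:third}), which does not exclude $1/\pi$. We obtain $1/3$ by applying it conditionally on the periodic factor. Equality holds for the uniformly randomized lattice studied in \cite{KKT20}. The gap $1/3-1/\pi$ is only about $0.015$, which may explain why finite simulations did not reveal it.

\medskip
\noindent{\bf Remark 4}\ \
The process in Theorem \ref{thm:odd} (ii) is a random rotation of the one in (i). We do not claim that either is determinantal or Gibbsian. We also leave open whether (\ref{eq:target}) can be realized in odd dimensions by a process which is ergodic under translations.

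\medskip
Section \ref{sec:pre} collects facts on pair measures, random matchings and uniform variables. In Section \ref{sec:layer} we solve the renewal equation and construct the layered process. Section \ref{sec:proofs} completes the proofs of the main results.

\section{Preliminaries}
\label{sec:pre}

\subsection{Pair measures and variances}

It follows from (\ref{eq:M}) that
\begin{equation}
\var[\Xi(B)]=\rho\,\vol(B)+\int_{\R^d}\vol(B\cap(B+x))\,\{M(dx)-\rho^2dx\}.
\label{eq:var}
\end{equation}
For a ball the integrand is radial, so only the rotational average of $M$ matters. That average is determined by the image of $M$ under $x\mapsto\pi|x|^2$.

A stationary family of ordered pairs of points also has a pair measure, obtained by restricting the sum in (\ref{eq:M}). Probabilities ``given a pair with displacement $z$'' are Palm probabilities, defined for almost every $z$.

In Sections \ref{sec:pre} and \ref{sec:layer} lengths are divided by $\sqrt\pi$. Thus the target has density $1$ and pair correlation function $1-G$, where $G(x):=e^{-\pi|x|^2}$.

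\subsection{Random matchings of the Heisenberg DPP}

Let $\eta$ be the Heisenberg DPP on $\C^n$, $n\in\N$, at unit density. Its correlation functions $\rho_k$ are determinants of positive semidefinite matrices with unit diagonal, and $\rho_2(x,x')=1-G(x'-x)$. Hadamard's inequality for the Schur complement of a diagonal entry gives
\begin{equation}
\rho_3(x,x',x'')\le\rho_2(x,x')\,\rho_2(x,x'').
\label{eq:rho3}
\end{equation}
The selection rule in the next proof is a Mat\'ern-type thinning, applied to pairs.

\begin{lem}
\label{lem:match}
Let $\mu_+,\mu_-\ge0$ be even measurable functions on $\C^n$. Suppose that $\varrho:=(\mu_++\mu_-)/(1-G)<1$ almost everywhere and
\begin{equation}
\int_{\C^n}\frac{\mu_+(z)+\mu_-(z)}{1-\varrho(z)}\,dz\le\frac12.
\label{eq:load}
\end{equation}
Then a translation-covariant randomized rule selects disjoint pairs of points of $\eta$ and labels them $+$ or $-$, so that the pairs labeled $\pm$, taken in both orders, have the pair measure $\mu_\pm(z)dz$.
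\end{lem}

\pf
Put $q:=\varrho/(1-\varrho)$. Give each unordered pair $\{x,x'\}$ an independent exponential clock of rate $q(x'-x)$. A pair \textit{wins} if its clock rings strictly before those of all other pairs meeting it. Winning pairs are disjoint. Conditionally on $\eta$, a pair with displacement $z$ and $q(z)>0$ wins with probability $q(z)/(q(z)+\Sigma)$, where $\Sigma$ is the total rate of its competitors.

Given the pair $x,x'$, the other points have the intensity $\rho_3(x,x',\cdot)/\rho_2(x,x')$. Applying (\ref{eq:rho3}) at each endpoint, we see that the mean of $\Sigma$ is at most $2\int q(1-G)\,dz$, which is at most $1$ by (\ref{eq:load}). By Jensen's inequality the winning probability $v(z)$, given the pair, satisfies
\[
v(z)\ge\frac{q(z)}{q(z)+1}=\varrho(z).
\]
Independently label each winning pair $\pm$ with probability $\mu_\pm(z)/\{(1-G(z))v(z)\}$, and discard it with the remaining probability.
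\qed

\subsection{Differences of uniform variables}

Let $w,w'$ be independent and uniform on $[0,1]$. Let $T_=$ be the law of $(w'-w)/2$, and $T_{\ne}$ the law of $\pm(1+w'-w)/2$ with an independent fair sign. These describe the height difference of two independent points in the same half and in opposite halves of a slab. The corresponding densities of $|t|$ on $[0,1]$ are $4(1-2t)_+$ and $4\min(t,1-t)$. We have
\[
T:=\tfrac12(T_=+T_{\ne})=\Lambda(t)dt,\qquad \Lambda(t):=(1-|t|)_+ .
\]
Define two even functions, both with integral zero, by
\begin{equation}
e_0(t):=\Lambda(t)-e^{-\pi t^2},\qquad
e_1(t):=-|t|\Lambda(t)+5t^2\Lambda(t)^2 .
\label{eq:e}
\end{equation}
The following is a special case of known results on sums of uniform variables \cite{MWW19}.

\begin{lem}
\label{lem:couple}
There is a law $\mathcal K$ of $(w,w')\in[0,1]^2$ with uniform marginals under which $(1+w'-w)/2$ has the density $4\min(t,1-t)+4e_1(t)$ on $[0,1]$.
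\end{lem}

\pf
This function has integral $1$ and is symmetric about $1/2$. On $[0,1/2]$ it equals $4(6t^2-10t^3+5t^4)$, which increases from $0$. Hence the required law of $w'-w$ is a mixture of uniform laws on intervals $[-c,c]$, $0<c\le1$, and it suffices to realize each of these. Take unit vectors $v,v'\in\R^3$ with $|v'-v|=2c$ and a uniform point $\sigma$ of the unit sphere. By Archimedes' theorem, $w=(1+\sigma\cdot v)/2$ and $w'=(1+\sigma\cdot v')/2$ are uniform on $[0,1]$, and $w'-w$ is uniform on $[-c,c]$.
\qed

\section{Layered Point Processes}
\label{sec:layer}

\subsection{A convolution identity}

For a finite signed measure $\nu$ on $\R$, let $[\nu]$ be its image on $[0,\infty)$ under $t\mapsto s=\pi t^2$. Functions are identified with the measures they are densities of, and $*$ denotes convolution on $[0,\infty)$. For an even function $f$, the measure $[f]$ has the density $f(t)/(\pi t)$ and the distribution function $2\int_0^tf$ at $s=\pi t^2$, $t>0$. Put
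\[
E_k(y):=e^{-ky},\qquad m_-:=\tfrac14(E_1-E_4).
\]

\begin{prop}
\label{prop:conv}
There is a function $m_+$ on $[0,\infty)$ such that
\begin{equation}
E_1*[e_0]=E_4*[e_1]+m_-*[T_{\ne}-T]+m_+*\big[\tfrac23\delta_0+\tfrac13T_=-T\big],
\label{eq:conv}
\end{equation}
and
\begin{equation}
0\le m_+(y)\le\frac{1-e^{-4y}}{18},\qquad\int_0^\infty m_+(y)\,dy\le\frac1{10}.
\label{eq:mplus}
\end{equation}
\end{prop}

\pf
Let $W(t):=(T-T_{\ne})([-t,t])$. It equals $2t-3t^2$ for $0\le t\le1/2$ and $(1-t)_+^2$ for $t\ge1/2$. Define
\begin{equation}
\Psi(t):=2\int_0^t\{4e_0(u)-e_1(u)\}\,du+\frac{e_0(t)-e_1(t)}{\pi t}+\frac34W(t),
\label{eq:Psi}
\end{equation}
and $\psi(s):=\Psi(\sqrt{s/\pi})$. Lemma \ref{lem:Psi} shows that
\begin{equation}
0\le\psi\le\frac1{10},\qquad\int_0^\infty\psi(s)\,ds<0.186 .
\label{eq:psibound}
\end{equation}
Let $\mathcal L$ denote the Laplace transform at $\lambda>0$. By (\ref{eq:Psi}),
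\[
\lambda\,\mathcal L\psi=(4+\lambda)\mathcal L[e_0]-(1+\lambda)\mathcal L[e_1]-\tfrac34\mathcal L[T_{\ne}-T].
\]
Moreover $\mathcal Lm_-=3/\{4(1+\lambda)(4+\lambda)\}$, and
\[
\big[\tfrac23\delta_0+\tfrac13T_=-T\big]=\tfrac23(\delta_0-P),\qquad
P:=\big[\tfrac14T_=+\tfrac34T_{\ne}\big].
\]
Thus (\ref{eq:conv}) is equivalent to the renewal equation
\begin{equation}
\tfrac23(1-\mathcal LP)\,\mathcal Lm_+=\frac{\lambda\,\mathcal L\psi}{(1+\lambda)(4+\lambda)} .
\label{eq:renew}
\end{equation}

The probability measure $P$ has the mean $\beta:=\frac14\cdot\frac\pi{24}+\frac34\cdot\frac{7\pi}{24}=\frac{11\pi}{48}$. Let $N(s)$ be its density minus its tail $P((s,\infty))$. Then $N(s)=0$ for $s>\pi$, and
\[
N(\pi t^2)=
\begin{cases}
\dfrac{1+t}{2\pi t}-\Big(1-t-\dfrac{t^2}2\Big),&0<t\le\frac12,\\[3mm]
\dfrac{3(1-t)}{2\pi t}-\dfrac32(1-t)^2,&\frac12\le t\le1.
\end{cases}
\]
We claim that $N\ge0$. In the second range this is the inequality $\pi t(1-t)\le1$. In the first range, the tangent bound $t^3\ge t/3-2/27$ gives
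\[
2\pi tN(\pi t^2)=1-(2\pi-1)t+2\pi t^2+\pi t^3
\ge\Big(1-\frac{2\pi}{27}\Big)-\Big(\frac{5\pi}3-1\Big)t+2\pi t^2 .
\]
The last quadratic is positive, since $(5\pi/3-1)^2<18<8\pi(1-2\pi/27)$.

As $\int N\,ds=1-\beta$, the series $U:=\delta_0+N+N*N+\cdots$ is a positive measure of mass $1/\beta$. Also
\[
\frac1{\mathcal LU}=1-\mathcal LN=(1-\mathcal LP)\,\frac{1+\lambda}\lambda .
\]
Hence $m_+:=\frac32E_4*\psi*U$ solves (\ref{eq:renew}). By (\ref{eq:psibound}),
\[
0\le m_+(y)\le\frac3{80\beta}(1-e^{-4y}),\qquad \int_0^\infty m_+\,dy\le\frac{3\times0.186}{8\beta}.
\]
Since $\beta>0.7$, this proves (\ref{eq:mplus}).
\qed

The next estimate will allow us to apply Lemma \ref{lem:match}.

\begin{lem}
\label{lem:load}
Put $r(y):=(m_+(y)+m_-(y))/(1-e^{-y})$ for $y>0$. Then $r<1$ and
\[
\int_0^\infty\frac{m_+(y)+m_-(y)}{1-r(y)}\,dy\le\frac{25}{51}<\frac12 .
\]
\end{lem}

\pf
Write $u=e^{-y}$ and $\tau=u+u^2+u^3<3$. Then $r\le\tau/4+(1+\tau)/18$, whence $1-r\ge\frac{17}{18}(1-\tau/3)$. So the integral is at most
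\begin{equation}
\frac{18}{17}\int_0^\infty\Big\{\frac{3m_-}{3-\tau}+m_++\frac{\tau m_+}{3-\tau}\Big\}dy .
\label{eq:three}
\end{equation}
We have $m_-=u(1-u^3)/4$ and $\tau m_+\le u(1-u^3)(1+\tau)/18$. Furthermore
\[
\frac{1-u^3}{3-\tau}=\frac{1+u+u^2}{3+2u+u^2}\le\frac{2+u}6,
\]
because after clearing denominators this is $u(1-u)^2\ge0$. Changing the variable to $u$, we bound the first and third terms of the integral in (\ref{eq:three}) by
\[
\frac34\int_0^1\frac{2+u}6\,du=\frac5{16},\qquad
\frac1{18}\int_0^1(1+\tau)\frac{2+u}6\,du=\frac{109}{2160}.
\]
Finally $\frac{18}{17}\big(\frac5{16}+\frac1{10}+\frac{109}{2160}\big)=\frac{25}{51}$.
\qed

\subsection{Construction on $\C^n\times\R$}

Fix $n\in\N$. For $z\in\C^n$ put $y=\pi|z_1|^2$ and $y'=\pi\sum_{\ell\ge2}|z_\ell|^2$. For a function $m$ on $[0,\infty)$ define
\[
m^\sharp(z):=m(y)e^{-y'}.
\]
Note that $E_1^\sharp=G$ and $\int m^\sharp dz=\int m\,dy$. The image of $m^\sharp(z)dz$ under $z\mapsto\pi|z|^2$ is $\gamma_{n-1}*m$, where $\gamma_k$ is the gamma law of shape $k$ and scale $1$, and $\gamma_0:=\delta_0$.

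Let $\eta_j$, $j\in\Z$, be independent copies of $\eta$, called \textit{layers}. Each point will receive a bit $b\in\{0,1\}$ and a number $w\in[0,1]$. Every step below uses fresh independent randomness.

\medskip
\noindent\textit{Step 1: pairs within a layer.}
Take $\mu_\pm=m_\pm^\sharp$. Then $\varrho(z)\le r(y)$, so Lemma \ref{lem:load} implies (\ref{eq:load}). Apply Lemma \ref{lem:match} independently in each layer.

\medskip
\noindent\textit{Step 2: bits.}
Give fair bits to the points, equal within each $+$ pair, opposite within each $-$ pair, and otherwise independent. Let $\eta_j^b$ consist of the points of $\eta_j$ with bit $b$. It has density $1/2$ and the pair measure
\[
\tfrac14(1-G+m_+^\sharp-m_-^\sharp)\,dz\le\tfrac14\cdot\tfrac{19}{18}\,dz .
\]
Therefore, given one point of $\eta_j^b$, its other points have intensity at most $3/4$.

\medskip
\noindent\textit{Step 3: bridges between layers.}
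Put $\omega(z):=4y+y'$, so that $E_4^\sharp=e^{-\omega}$. For $h\ge0$ define
\[
\Pi(h):=4\int_{\omega(z)\le h}e^{-\omega(z)}dz=\gamma_n([0,h]),\qquad
a(h):=\sqrt{1-\tfrac34\Pi(h)},
\]
and let $p(z):=e^{-\omega(z)}/a(\omega(z))$. Since $\Pi(h)\le1-e^{-h}$, we have $a(h)\ge e^{-h}$ and so $p\le1$. Integration gives
\begin{equation}
\int_{\omega(z)\le h}p(z)\,dz=\tfrac23(1-a(h)),\qquad\int_{\C^n}p(z)\,dz=\tfrac13 .
\label{eq:p}
\end{equation}
Each pair $(x,x')\in\eta_j^1\times\eta_{j+1}^0$ is independently \textit{proposed} with probability $p(x'-x)$. A proposal is \textit{accepted} if it shares no endpoint with another proposal having a smaller or equal value of $\omega$. Accepted pairs are disjoint.

The processes $\eta_j^1$ and $\eta_{j+1}^0$ are independent. Hence, given a pair with displacement $z$, Step 2 and (\ref{eq:p}) bound the mean number of obstructing proposals by
\[
2\cdot\tfrac34\cdot\tfrac23\{1-a(\omega(z))\}=1-a(\omega(z)).
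\]
The pair is thus proposed and accepted with probability at least $p(z)a(\omega(z))=E_4^\sharp(z)$. Thin the accepted pairs independently, with a retention probability depending on $z$, to make this probability exactly $E_4^\sharp(z)$. We call the retained pairs \textit{bridges}. The bridges from layer $j$ to layer $j+1$ have the pair measure $\frac14E_4^\sharp(z)dz$.

\medskip
\noindent\textit{Step 4: locked pairs.}
Consider a $+$ pair of layer $j$ with displacement $z$ and common bit $b$. Its endpoints can be proposed only with points of $\eta_{j+1}^0$ if $b=1$, and only with points of $\eta_{j-1}^1$ if $b=0$. That process has density $1/2$ and is independent of layer $j$ with its labels and bits. By (\ref{eq:p}), the mean number of proposals meeting the pair is $2\cdot\frac12\cdot\frac13=\frac13$. So the probability $v_b(z)$ that there is none is at least $2/3$. On this event, \textit{lock} the pair with probability $2/(3v_b(z))$.

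The locked pairs of a layer have the pair measure $\frac23m_+^\sharp(z)dz$. All locked pairs and bridges together are mutually disjoint.

\medskip
\noindent\textit{Step 5: heights.}
The two points of a locked pair receive the same uniform variable $w$. The points $x,x'$ of a bridge receive $(w,w')$ with the law $\mathcal K$ of Lemma \ref{lem:couple}. Every other point receives its own uniform variable. All these choices are independent. With one further independent variable $\vartheta$, uniform on $[0,1)$, set
\begin{equation}
\Xi^{(n)}:=\sum_{j\in\Z}\sum_{x\in\eta_j}\delta_{(x,\ \vartheta+j+(b_x+w_x)/2)} .
\label{eq:Xi}
\end{equation}

\subsection{The pair measure}

\begin{prop}
\label{prop:pair}
The process $\Xi^{(n)}$ on $\C^n\times\R$ is simple, stationary and ergodic, and has density $1$. Its pair measure is
\begin{align}
M(dz\,dt)={}&\{1-G(z)\Lambda(t)\}\,dz\,dt+E_4^\sharp(z)e_1(t)\,dz\,dt
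+m_-^\sharp(z)dz\,(T_{\ne}-T)(dt)\nonumber\\
&+m_+^\sharp(z)dz\,\big(\tfrac23\delta_0+\tfrac13T_=-T\big)(dt).
\label{eq:pair}
\end{align}
\end{prop}

\pf
Almost surely all horizontal coordinates are distinct, so the process is simple. The construction commutes with horizontal translations and with the shift of $j$. Hence $\vartheta$ makes it stationary, and the density is $1$.

All auxiliary variables other than $\vartheta$ can be attached to the layers. For instance, give each point independent sequences of uniform variables, and number its possible partners by distance. The configuration with $\vartheta=0$ is then a shift-equivariant function of an i.i.d.\ sequence indexed by $j$. Under vertical translations, $\Xi^{(n)}$ is a factor of the suspension flow over this Bernoulli shift, and is therefore ergodic.

After averaging over $\vartheta$, we may compute $M$ by counting the ordered pairs whose first point lies in layer $0$, above a set of unit volume in $\C^n$. Suppose first that all the variables $w$ are chosen independently, so that Steps 3 and 4 have no effect. For $j\ne0$, layer $j$ contributes $\Lambda(t-j)dz\,dt$. Layer $0$ contributes
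\[
(1-G-m_+^\sharp-m_-^\sharp)dz\,T(dt)+m_+^\sharp dz\,T_=(dt)+m_-^\sharp dz\,T_{\ne}(dt).
\]
Since $\sum_j\Lambda(t-j)=1$, the total is
\begin{equation}
\{1-G(z)\Lambda(t)\}dz\,dt+m_+^\sharp dz\,(T_=-T)(dt)+m_-^\sharp dz\,(T_{\ne}-T)(dt).
\label{eq:ind}
\end{equation}

Now use the actual rule of Step 5. Conditionally on Steps 1--4, the variables $w$ of two distinct points are still independent and uniform, unless these two points form a locked pair or a bridge. Only such pairs change (\ref{eq:ind}). The locked pairs add $\frac23m_+^\sharp dz\,(\delta_0-T_=)(dt)$. A bridge has the height difference $(1+w'-w)/2$, so by Lemma \ref{lem:couple} the upward bridges add $\frac14E_4^\sharp(z)\cdot4e_1(t)\,dz\,dt$ on $t>0$. Bridges taken in the opposite order add the same expression on $t<0$. The sum is (\ref{eq:pair}).
\qed

\section{Proofs of Main Results}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:odd}}

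Let $d=2n+1$. Subtract the target $\{1-G(z)e^{-\pi t^2}\}dz\,dt$ from (\ref{eq:pair}). The first term becomes $-E_1^\sharp(z)e_0(t)\,dz\,dt$, so the difference is a finite signed measure. Its image under $(z,t)\mapsto\pi|z|^2+\pi t^2$ is
\[
\gamma_{n-1}*\Big(-E_1*[e_0]+E_4*[e_1]+m_-*[T_{\ne}-T]+m_+*\big[\tfrac23\delta_0+\tfrac13T_=-T\big]\Big).
\]
This vanishes by Proposition \ref{prop:conv}. Hence the rotational average of $M$ is $(1-e^{-\pi|x|^2})dx$. Dilating $\Xi^{(n)}$ by $\sqrt\pi$ and using (\ref{eq:var}), we obtain (i).

Now apply an independent Haar-distributed orthogonal transformation of $\R^d$. The resulting process is simple and invariant under all Euclidean motions. Its pair measure is the rotational average of the previous one, which proves (ii).
\qed

\subsection{Proof of Theorem \ref{thm:line}}

Put $C:=g_2-1$ and $S(k):=1+\rho\widehat C(k)$, where $\widehat\varphi(k):=\int e^{ikx}\varphi(x)dx$. For bounded $\varphi$ of compact support,
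\begin{equation}
\var\Big[\int\varphi\,d\Xi\Big]=\frac\rho{2\pi}\int_\R|\widehat\varphi(k)|^2S(k)\,dk,
\label{eq:spec}
\end{equation}
and $S$ is bounded, continuous and nonnegative. By (\ref{eq:var}), $\var[\Xi(\B_R)]/(2R)\to\rho S(0)$. We may therefore assume $S(0)=0$. Then $S(k)=\rho\int C(x)(\cos kx-1)dx$, and
\[
\int_\R\frac{S(k)}{k^2}\,dk\le\pi\rho\int_\R|x|\,|C(x)|\,dx<\infty .
\]

By (\ref{eq:spec}), the map $\widehat\varphi\mapsto\int\varphi\,d\Xi-\rho\int\varphi\,dx$ extends to an isometry from $L^2(\frac\rho{2\pi}S\,dk)$ into the centered square-integrable random variables. Let $f(x)$ be the image of $k\mapsto e^{ikx}/(ik)$. This function is Hermitian symmetric, and multiplication by $e^{ikx}$ corresponds to translation. Hence $f$ is a real, centered, strictly stationary process. For each $x>0$, almost surely,
\begin{equation}
f(x)-f(0)=\Xi((0,x])-\rho x\in\Z-\rho x .
\label{eq:cob}
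\end{equation}
By the Riemann--Lebesgue lemma, $f(x)\to0$ weakly in $L^2$ as $x\to\infty$. In particular
\begin{equation}
\lim_{x\to\infty}\var[\Xi((0,x])]=2\,\bE[f(0)^2].
\label{eq:lim}
\end{equation}

Let $\theta\in[0,1)$ be the fractional part of $f(0)$. For $\ell\in\Z$, (\ref{eq:cob}) gives $e^{2\pi i\ell f(x)}=e^{-2\pi i\ell\rho x}e^{2\pi i\ell\theta}$. Taking expectations and using stationarity, we see that $\theta$ is uniform. Stationarity also gives
\[
\big|\bE[f(0)e^{2\pi i\ell\theta}]\big|=\big|\bE[f(x)e^{2\pi i\ell f(x)}]\big|
=\big|\bE[f(x)e^{2\pi i\ell\theta}]\big|\longrightarrow0\quad(x\to\infty).
\]
The left side therefore vanishes for every $\ell$, which means $\bE[f(0)\mid\theta]=0$. Since $f(0)-\theta$ is an integer,
\[
0\le(f(0)-\theta)(f(0)-\theta+1)=f(0)^2+(1-2\theta)f(0)-\theta(1-\theta).
\]
Thus $\bE[f(0)^2]\ge\bE[\theta(1-\theta)]=1/6$, and (\ref{eq:lim}) proves (\ref{eq:third}).

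When $S(0)=0$, (\ref{eq:var}) shows that the limit equals $-\rho^2\int|x|C(x)dx$. Place one independent uniform point in each cell of a uniformly shifted unit grid. Then $\rho=1$ and $C=-\Lambda$, so the limit is $1/3$.

Finally, the function $L\mapsto\int(L-|x|)_+M(dx)$ determines the even measure $M$. By (\ref{eq:var}), a process of density $\pi^{-1/2}$ satisfying (\ref{eq:Phi}) for all $R$ must therefore have $C(x)=-e^{-x^2}$. Its limiting variance would be $\pi^{-1}\int|x|e^{-x^2}dx=1/\pi<1/3$, a contradiction.
\qed

\subsection{Proof of Proposition \ref{prop:var}}

We follow \cite[Sections 4.1 and 4.3]{MKS21}, starting the recurrence at $1/2$. For $\nu\ge3/2$ we use the formulas \cite{Wat44}
\begin{align*}
\frac d{dx}\{J_{\nu-1}(x)^2+J_\nu(x)^2\}&=\frac2x\{(\nu-1)J_{\nu-1}(x)^2-\nu J_\nu(x)^2\},\\
\int_0^\infty\frac\kappa2e^{-\kappa^2/4}J_\mu(\kappa R)^2d\kappa&=e^{-2R^2}I_\mu(2R^2),\qquad\mu>-1 .
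\end{align*}
An integration by parts gives
\[
\Phi_\nu(R)-\Phi_{\nu-1}(R)=e^{-2R^2}\{I_{\nu-1}(2R^2)+I_\nu(2R^2)\}.
\]
Parseval's formula gives the initial value
\[
\Phi_{1/2}(R)=1-\frac1{2R\sqrt\pi}\int_\R(2R-|x|)_+e^{-x^2}dx=\erfc(2R)+e^{-2R^2}I_{1/2}(2R^2),
\]
and (\ref{eq:exact}) follows by summation.

For a positive half-integer $\nu$, the elementary expression for $I_\nu$ yields
\[
e^{-2R^2}I_\nu(2R^2)=\frac1{2\sqrt\pi R}\sum_{k\ge0}\frac{(-1)^k\alpha_k(\nu)}{k!\,2^{4k}}R^{-2k}+\mathrm O(R^{-1}e^{-4R^2}),
\]
where $\alpha_k(\nu)=0$ for $k>\nu$. The relation
\[
\alpha_k(\nu-1)+\alpha_k(\nu)=\frac2{2k+1}\{\nu\alpha_k(\nu)-(\nu-1)\alpha_k(\nu-1)\}
\]
of \cite[Section 4.3]{MKS21} is polynomial in $\nu$, so it holds for half-integers. Since $\alpha_k(1/2)=0$ for $k\ge1$, it telescopes to
\[
2\sum_{j=0}^{n-1}\alpha_k(j+\tfrac12)+\alpha_k(D)=\frac{2D\,\alpha_k(D)}{2k+1}.
\]
As $\erfc(2R)=\mathrm O(R^{-1}e^{-4R^2})$, this proves (\ref{eq:finite}).
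\qed

\appendix
\section{Bounds for the Function $\Psi$}
\label{sec:app}

\begin{lem}
\label{lem:Psi}
The function (\ref{eq:Psi}) satisfies $0\le\Psi\le1/10$ on $(0,\infty)$, and
\[
\int_0^\infty\psi(s)\,ds=2-\frac{2\pi}3-\frac\pi{210}+\frac{3\pi}{32}<0.186 .
\]
\end{lem}

\pf
For $0<t\le1$ we have $\Psi=\Theta+Q+\frac34W$, where
\begin{align*}
\Theta(t)&=\frac{1-e^{-\pi t^2}}{\pi t}-4\,\erf(\sqrt\pi\,t),\\
Q(t)&=8t-3t^2-4t^3+5t^4-2t^5-\frac{6t-10t^2+5t^3}\pi .
\end{align*}
Thus $\Psi$ extends continuously with $\Psi(0)=0$. The following values have errors smaller than $10^{-3}$:
\[
\begin{array}{c|cccccccccc}
t&0.1&0.2&0.3&0.4&0.5&0.6&0.7&0.8&0.9&1\\\hline
\Psi&.040&.050&.045&.034&.016&.014&.041&.073&.082&.035
\end{array}
\]

To interpolate between them we bound $\Psi''$. With $s=\pi t^2$,
\[
\Theta''(t)=12\sqrt{\pi s}\,e^{-s}+2\sqrt\pi\,s^{-3/2}\int_0^sxe^{-x}dx .
\]
Since $\sqrt x\,e^{-x}\le(2e)^{-1/2}$, we get $0\le\Theta''\le\frac{40}3\sqrt{\pi/(2e)}<10.2$. Next, $Q'''(t)=120t(1-t)-24-30/\pi<0$, so $Q''$ is decreasing, and
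\[
Q''(0)=\frac{20}\pi-6,\qquad Q''(\tfrac12)=\frac5\pi-8,\qquad Q''(1)=-\frac{10}\pi-10 .
\]
Finally $\frac34W''$ equals $-9/2$ on $(0,1/2)$ and $3/2$ on $(1/2,1)$. On both intervals we conclude that
\[
-12\le\Psi''\le6.1 .
\]
On each interval of the grid, $\Psi$ therefore lies at most $6.1/800$ below its chord and at most $12/800$ above it. This gives $\Psi\le0.083+0.015<0.1$ on $[0,1]$, and $\Psi\ge0.013-0.008>0$ on $[0.1,1]$. On $[0,0.1]$ the same bound on $\Psi''$ gives
\[
\Psi(t)\ge0.39\,t-3.05\,t\,(0.1-t)\ge0 .
\]

For $t\ge1$ we have $\Psi(t)=4\,\erfc(\sqrt\pi t)-e^{-\pi t^2}/(\pi t)$. Its derivative is $-\{6-1/(\pi t^2)\}e^{-\pi t^2}<0$, so $\Psi$ decreases from $\Psi(1)$ to $0$.

It remains to compute the integral. If a signed measure $\nu$ has mass zero and a finite second moment, then $\int_0^\infty[\nu]([0,s])\,ds=-\pi\int t^2\nu(dt)$. The middle term of (\ref{eq:Psi}) is the density of $[e_0-e_1]$ and integrates to zero. The other terms are evaluated by
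\[
\int_\R t^2e_0\,dt=\frac16-\frac1{2\pi},\qquad\int_\R t^2e_1\,dt=-\frac1{210},\qquad
\int_\R t^2\,(T-T_{\ne})(dt)=-\frac18,
\]
and their sum is the stated value.
\qed

\end{document}
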